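\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\st}[1]{\medskip\noindent{\bf #1}~~}
\newcommand{\pf}{\medskip\noindent{\bf Proof.}~~}
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}
\begin{center}
{\LARGE\bf Optimal Bias Reduction for $k$--Sample\\[0.5ex] Functionals in an Arbitrary Norm}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{1cm}
{\bf Abstract:}~~We determine how well a smooth function of the means of $k$ distributions can be estimated when the dimension is large and smoothness is measured in an arbitrary norm.

For a function with $s$ derivatives, the known general bounds for bias reduction contain the $s$th power of the error, in that norm, of an estimate of the means. We show that for $s\geq2$ this is not the governing quantity. Call the largest root mean square error of the sample means in a Euclidean seminorm dominated by the given norm their {\it Hilbertian error} $h$. We give a nonparametric estimate with bias $O(h^s)$, apart from an exponentially small term. It needs only bounded kurtosis, and dimension at most a small multiple of the smallest sample size. No estimate improves on its risk by more than a constant factor when $s=2$ or the problem is sufficiently symmetric, or by more than a logarithmic factor in general.

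For normal data with known covariance there is no restriction on the dimension. By Grothendieck's theorem the rates in $\ell_1$ and $\ell_\infty$ are then those of a one dimensional problem, even when the mean has no consistent estimate. A similar result holds for functionals of a bounded density.

The method is to add normal noise with a covariance found by convex duality, and then to use $U$-statistics of order proportional to the sample size.

\section{Introduction and Summary}

Let $T(F)$ be a smooth functional of $k$ distributions, from each of which we have a random sample. Withers and Nadarajah (2009) applied $U$-statistics to the von Mises expansion of $T$. For each $p$ they obtained estimates with bias $O(n_0^{-p})$, where $n_0$ is the smallest sample size. The constant in this bound depends on the functional and on the dimension. So it does not tell us when the bias of a large problem can be made negligible.

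This question has been studied for functionals with $s$ bounded derivatives on a normed space. Ibragimov, Nemirovski and Khasminskii (1986) and Nemirovski (2000) found smoothness thresholds for efficient estimation in Hilbert space. For a normal observation $\mu+\xi$ in a Banach space, Koltchinskii and Zhilova (2021) showed that the iterated bootstrap of Hall and Martin (1988) has bias $O((E\|\xi\|^2)^{s/2})$. They proved that the resulting risk is optimal for the Euclidean norm with spherical noise, and left general spaces open. Zhou, Li and Zhang (2021), Koltchinskii and Li (2023) and Chang and Kuchibhotla (2026) treated nonparametric models by Taylor expansion about a preliminary estimate $\widehat\mu$. Their bounds contain moments of $\|\widehat\mu-\mu\|^s$.

The corrections of Withers and Nadarajah suggest that this is wasteful. They involve the sampling error only through contractions such as $\int T_F(x,x)\,dF(x)$, which may be small when the error is large in norm. For the total variation norm, Jourdain and Tse (2021) and Chassagneux, Szpruch and Tse (2022) used this fact to expand $T(\widehat F)$. We shall see that the contractions can be made smaller still by {\it adding} noise, and that what then remains is essentially unavoidable. This answers the question for every norm.

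For $1\leq i\leq k$ let $X_{i1},\ldots,X_{in_i}$ be a random sample from a distribution $F_i$ on $R^{d_i}$ with mean $\mu_i$ and nonsingular covariance $\Sigma_i$. The samples are independent, and the data may already have been transformed. Set $d=\sum d_i$ and $\mu=(\mu_1,\ldots,\mu_k)$. The vector $\overline X$ of sample means has covariance
\[
\Sigma=\diag(\Sigma_1/n_1,\ldots,\Sigma_k/n_k).
\]
We wish to estimate $T(F)=g(\mu)$.

Fix {\it any} norm $\|\cdot\|$ on $R^d$, and give multilinear forms the corresponding operator norm. Write $s=m+\alpha$ with $m$ an integer and $0<\alpha\leq1$, and set
\[
[g]_s=\sup_{x\neq y}\|g^{(m)}(x)-g^{(m)}(y)\|/\|x-y\|^\alpha .
\]
Let ${\cal G}_s$ be the class of $g$ with $[g]_s\leq1$ and $\sup_x\|g^{(j)}(x)\|\leq1$ for $0\leq j\leq m$. We assume throughout that $s\geq2$.

For $\xi\sim{\cal N}(0,\Sigma)$ consider three measures of its size:
\begin{equation}
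\sigma^2=\sup_{\|t\|_*\leq1}t'\Sigma t,\qquad
h^2=\sup_{0\leq x'Ax\leq\|x\|^2}\tr(A\Sigma),\qquad
\tau^2=E\|\xi\|^2. \label{1.1}
\end{equation}
Here $\|\cdot\|_*$ is the dual norm, and $A$ ranges over the symmetric matrices satisfying the stated inequalities for all $x$. We have $\sigma\leq h\leq\tau$. The first and last are the usual weak and strong errors. We call $h=h(\Sigma)$ the {\it Hilbertian error}. Equivalently, $h$ is the largest Hilbert--Schmidt norm of $u\Sigma^{1/2}$ over linear contractions $u$ from $(R^d,\|\cdot\|)$ into Hilbert space. Quantities of this kind are familiar in Banach space theory: see Pisier (2012).

For $\kappa\geq3$ let ${\cal F}_\kappa$ be the class of $F$ for which
\begin{equation}
E\{t'(X_{i1}-\mu_i)\}^4\leq\kappa(t'\Sigma_it)^2\quad\mbox{for all $i$ and $t$.} \label{1.2}
\end{equation}
The letters $c,C$ denote positive constants depending only on $s$ and $\kappa$. They never depend on $k$, $d$, the sample sizes, the covariances or the norm. Define the minimax risk
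\[
{\cal R}=\sup_{g\in{\cal G}_s}\ \inf_{\widehat T}\ \sup_F\ \|\widehat T-T(F)\|_2,
\]
where $F$ ranges over the members of ${\cal F}_\kappa$ with covariances $\Sigma_1,\ldots,\Sigma_k$, and $\|\cdot\|_2$ is the root mean square. Our main result is that {\it if $d\leq cn_0$ and $h\leq1$, then}
\begin{equation}
c\left\{\sigma+\frac{h^s}{(\log 2d)^{s/2-1}}\right\}\leq{\cal R}\leq C\{\sigma+h^s+e^{-cn_0}\}. \label{1.3}
\end{equation}
The logarithm is absent for $s=2$, and can be removed for all $s$ in symmetric problems. The estimate giving the upper bound does not use the covariances. Its bias is $O(h^s+e^{-cn_0})$, and it has the efficient influence function. For normal data with known covariance, (\ref{1.3}) holds for all $d$ and without the exponential term.

In particular, suppose that $\sigma^2\asymp n_0^{-1}$, $h^2\asymp n_0^{\gamma-1}$ with $0\leq\gamma<1$, and $d\leq cn_0$. Then, in every norm, the rate $n_0^{-1/2}$ is attainable throughout ${\cal G}_s$ if and only if $s\geq1/(1-\gamma)$.

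For the Euclidean norm $h=\tau$. Here are four cases, taken from Section 6, where they differ.
\begin{itemize}
\item Smoothness in the $\ell_1$ norm amounts to bounds on the individual partial derivatives. For $\Sigma=I/n$ the bias bound $(d^2/n)^{s/2}$ becomes $(d/n)^{s/2}$.
\item For $r\times r$ matrices with the nuclear norm and $\Sigma=I/n$, the bound $(r^3/n)^{s/2}$ becomes $(r^2/n)^{s/2}$.
\item In $\ell_1$ and $\ell_\infty$ we have $h^2\leq\pi\sigma^2/2$ for {\it every} covariance. So the dimension has no effect on the rate.
\item Let $T(F)$ be a smooth function of the integrals $\int\phi\,dF$, in the supremum norm over any class of functions $\phi$ bounded in $L_2(\lambda)$. If $dF/d\lambda$ has a known bound, then $T(F)$ has an asymptotically linear estimate with bias $O(n^{-s/2})$. No Donsker or Glivenko--Cantelli property is needed.
\end{itemize}

There are limitations. We need $[g]_s$ to be finite on the whole space, whereas several of the results cited above are local. We do not treat $s<2$, and we do not find the exact logarithmic factor in (\ref{1.3}) for $s>2$. Also our nonparametric estimate is not designed to be quick to compute.

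Section 2 replaces $g$ by a smoothed function $\widetilde g$. Section 3 estimates $\widetilde g(\mu)$, first from a normal observation and then from $k$ samples. The lower bound is proved in Section 4. Section 5 deals with functionals of a density, and Section 6 with examples. The preliminary estimate needed in Section 3 is constructed in Appendix A.

We write $|\cdot|$ for the Euclidean norm, $S\preceq Q$ when $Q-S$ is nonnegative definite, and $(n)_r=n(n-1)\cdots(n-r+1)$. For an integer vector $\pmb r$ we set $|\pmb r|=\sum r_i$ and $\pmb r!=\prod r_i!$, and define $\pmb n^{\pmb r}$ and $(\pmb n)_{\pmb r}$ by products in the same way.

\section{The Smoothed Functional}

In this section and the next, $[g]_s\leq1$. So $g$ and its first $m$ derivatives grow at most polynomially.

\subsection{Enlarging the Covariance}

Say that a positive definite matrix $Q$ has {\it size at most} $\delta$ if it is a finite sum
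\begin{equation}
Q=\sum_ic_ie_ie_i',\qquad\|e_i\|=1,\qquad\sum_i|c_i|\leq\delta^2. \label{2.1}
\end{equation}
The $c_i$ may be negative. By (\ref{1.1}), this implies $\sigma(Q)\leq h(Q)\leq\delta$. Size will control the bias. It is not monotone in $Q$, and we exploit this.

\st{Lemma 2.1}{\it For every positive definite $S$ there is a $Q\succeq S$ of size at most $h(S)$.}

\pf Let ${\cal K}$ be the convex hull of $\{\pm ee':\|e\|=1\}$, which is compact. Suppose that $h(S)^2{\cal K}$ does not meet the closed convex set $\{S+P:P\succeq0\}$. By separation there is a symmetric $A$ with
\[
\inf_{P\succeq0}\tr\{A(S+P)\}>h(S)^2\max_{\|e\|=1}|e'Ae|.
\]
The left side is $-\infty$ unless $A\succeq0$, and then it equals $\tr(AS)$. This contradicts the definition of $h(S)$. \done

The pairs $(S,Q)$ allowed by the lemma form a relatively closed set with compact sections. So $Q$ can be chosen as a Borel function of $S$.

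\subsection{The Bias}

Fix $Q$ of size at most $\delta$. Let $\eta\sim{\cal N}(0,Q)$ and $P_t\psi(x)=E\psi(x+t^{1/2}\eta)$. With $p=\lfloor s/2\rfloor+1$, set
\begin{equation}
f=\sum_{l=1}^p(-1)^{l+1}\binom plP_{l-1}g,\qquad
\widetilde g=P_1f,\qquad B=g-\widetilde g=(I-P_1)^pg. \label{2.2}
\end{equation}
Both $[f]_s$ and $[B]_s$ are at most $2^p$, and $\widetilde g$ is entire. The combination (\ref{2.2}) is that of the iterated bootstrap, and of the simulation--extrapolation method of Cook and Stefanski (1994). Those methods use multiples of the error covariance. Our $Q$ need not be such a multiple.

\st{Lemma 2.2}{\it For all $x$ and $0\leq j\leq m$, $\ \|B^{(j)}(x)\|\leq C\delta^{s-j}$.}

\pf Take $j=0$ first. Mollifying $g$ does not increase $[g]_s$, so we may suppose that $g$ is infinitely differentiable, with derivatives of polynomial growth. By (\ref{2.1}), the generator of $P_t$ is $\Delta=\frac12\sum c_i\partial_{e_i}^2$. Also $P_1-I=J\Delta$, where $J=\int_0^1P_t\,dt$ is a contraction in the supremum norm. These operators commute.

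Write $s=2q+\beta$, where $q=p-1\geq1$ and $0\leq\beta<2$. Then
\[
B=(-J)^q(I-P_1)\Delta^qg.
\]
Now $\Delta^qg$ is a linear combination of derivatives $\partial_{e_{i_1}}^2\cdots\partial_{e_{i_q}}^2g$, whose coefficients have absolute sum at most $\delta^{2q}$. If $\beta=0$, each of these derivatives is bounded by $1$, and we are done. If $\beta>0$, it is enough to show that
\begin{equation}
\|(I-P_1)\partial_e^2\phi\|_\infty\leq C\delta^\beta\quad\mbox{when $\|e\|=1$ and $[\phi]_{2+\beta}\leq1$.} \label{2.3}
\end{equation}

To do this we smooth in the direction $e$ alone. Let $\chi$ be a fixed smooth even probability density supported in $[-1,1]$, and set $W\psi(x)=\int\psi(x+t\delta e)\chi(t)\,dt$. For $0<\beta<2$,
\[
|\psi(x+y)+\psi(x-y)-2\psi(x)|\leq2[\psi]_\beta\|y\|^\beta.
\]
Since $\chi$ and $\chi''$ are even and $\int\chi''=0$, it follows that
\[
\|\psi-W\psi\|_\infty\leq[\psi]_\beta\delta^\beta,\qquad
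\|\partial_e^2W\psi\|_\infty\leq C[\psi]_\beta\delta^{\beta-2}.
\]
Apply these bounds to the identity
\[
(I-P_1)\partial_e^2\phi=(I-P_1)(I-W)\partial_e^2\phi-J\partial_e^2W\Delta\phi.
\]
As $[\partial_e^2\phi]_\beta\leq1$ and $[\Delta\phi]_\beta\leq\delta^2$, we obtain (\ref{2.3}). So $\|B\|_\infty\leq C\delta^s$.

Next let $\|e\|=1$. For $|t|\leq1$, the polynomial $\sum_{j\leq m}B^{(j)}(x)[e,\ldots,e](t\delta)^j/j!$ differs from $B(x+t\delta e)$ by at most $[B]_s\delta^s$. So it is bounded by $C\delta^s$ on $[-1,1]$, and its coefficients are bounded by $C\delta^s$ too. Polarization completes the proof. \done

\subsection{The Variance}

For a $j$-linear map $A$ with values in a Hilbert space, and any covariance $S$, set
\[
|A|_S^2=E|A[\eta_1,\ldots,\eta_j]|^2,
\]
where the $\eta_i$ are independent ${\cal N}(0,S)$. For $j=0$ this is just $|A|^2$. The value is the same for any independent centred vectors with covariance $S$. It increases with $S$, and $|A|_{aS}=a^{j/2}|A|_S$.

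\st{Lemma 2.3}{\it We have $|A|_S\leq\|A\|h(S)^j$. If $A$ is real valued and $j\geq1$, then $|A|_S\leq\|A\|\sigma(S)h(S)^{j-1}$.}

\pf Use induction on $j$. The map $x\mapsto|A[x,\cdot,\ldots,\cdot]|_S^2$ is a nonnegative quadratic form, bounded by $\|A\|^2h(S)^{2j-2}\|x\|^2$. By (\ref{1.1}), its mean under ${\cal N}(0,S)$ is at most $\|A\|^2h(S)^{2j}$. For real $A$, start the induction from $EA[\eta_1]^2\leq\|A\|^2\sigma(S)^2$. \done

Parseval's identity for the Hermite expansion of a function $\psi$ of polynomial growth reads
\begin{equation}
{\rm var}\,\psi(x+\eta)=\sum_{j\geq1}|(P_1\psi)^{(j)}(x)|_Q^2/j!. \label{2.4}
\end{equation}

\st{Lemma 2.4}{\it For all $x$,}
\begin{equation}
\sum_{j=0}^m|B^{(j)}(x)|_Q^2+\sum_{j>m}|\widetilde g^{(j)}(x)|_Q^2/j!\leq C\delta^{2s}. \label{2.5}
\end{equation}

\pf Lemmas 2.2 and 2.3 deal with the first sum. For the second, take unit vectors $y_1,\ldots,y_m$, and let $\psi(z)=f^{(m)}(z)[y_1,\ldots,y_m]$. Then $[\psi]_\alpha\leq2^p$. The function
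\[
\psi_0(z)=\inf_y\{\psi(y)+2^p\delta^{\alpha-1}\|z-y\|\}
\]
has Lipschitz constant $2^p\delta^{\alpha-1}$. It is within $2^p\delta^\alpha$ of $\psi$, because $r^\alpha-\delta^{\alpha-1}r\leq\delta^\alpha$ for $r\geq0$. By the Gaussian Poincar\'e inequality and $\sigma(Q)\leq\delta$, the standard deviation of $\psi_0(x+\eta)$ is at most $2^p\delta^\alpha$. So that of $\psi(x+\eta)$ is at most $2^{p+1}\delta^\alpha$.

It follows that
\[
A[y_1,\ldots,y_m]=\{f^{(m)}(x+\eta)-Ef^{(m)}(x+\eta)\}[y_1,\ldots,y_m]
\]
is an $m$-linear map into the Hilbert space of square integrable functions of $\eta$, with $\|A\|\leq2^{p+1}\delta^\alpha$. By Lemma 2.3, $|A|_Q\leq2^{p+1}\delta^s$. But by (\ref{2.4}), $|A|_Q^2=\sum_{j\geq1}|\widetilde g^{(m+j)}(x)|_Q^2/j!$, which is at least the second sum in (\ref{2.5}). \done

\section{The Estimates}

Our bounds will involve the nonlinear terms of the expansion of $g$ at $\mu$:
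\begin{equation}
w=\sum_{j=2}^m|g^{(j)}(\mu)|_\Sigma\leq\sigma\sum_{j=2}^m\|g^{(j)}(\mu)\|h^{j-1}. \label{3.1}
\end{equation}
The inequality is Lemma 2.3. For $s=2$ the sum is empty.

\subsection{One Normal Observation}

Suppose that $Y\sim{\cal N}(\mu,\Sigma)$ with $\Sigma$ known. Take $Q\succeq\Sigma$ of size at most $h$, and define $f$ by (\ref{2.2}). Our estimate is $\widehat T=\phi(Y)$, where $\phi(y)=Ef(y+\zeta)$ and $\zeta\sim{\cal N}(0,Q-\Sigma)$.

\st{Theorem 3.1}{\it For every dimension, norm and mean $\mu$,}
\[
|E\widehat T-g(\mu)|\leq Ch^s,\qquad
\|\widehat T-g(\mu)-g'(\mu)(Y-\mu)\|_2\leq C(w+h^s).
\]

\pf We have $E\phi(x+\xi)=\widetilde g(x)$ for all $x$. So the bias is $-B(\mu)$. Also, by the Hermite expansion of $\phi(Y)$, the square of the second quantity to be bounded is
\[
B(\mu)^2+|B'(\mu)|_\Sigma^2+\sum_{j\geq2}|\widetilde g^{(j)}(\mu)|_\Sigma^2/j!.
\]
Substitute $\widetilde g=g-B$ in the terms with $j\leq m$, and use $\Sigma\preceq Q$ and (\ref{2.5}). \done

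\subsection{Samples with a Known Covariance Bound}

We return to $k$ samples. In this subsection only second moments are needed, and the $\Sigma_i$ may be singular. Let $P$ be a polynomial on $R^d$ of degree $M\leq n_0/2$. Let $P^{(\pmb r)}$ be its derivative of order $r_i$ in the $i$th block of variables, $1\leq i\leq k$. For $a=(a_1,\ldots,a_k)\in R^d$ set
\begin{equation}
V(P)=\sum_{|\pmb r|\leq M}\frac1{\pmb r!}\,{\rm Ave}\ P^{(\pmb r)}(a)[\ldots,X_{il}-a_i,\ldots]. \label{3.2}
\end{equation}
The average is over all choices of $r_i$ distinct observations from sample $i$, $1\leq i\leq k$. This is the $U$-statistic series from which Withers and Nadarajah (2009, Section 2.2) obtain their $V$ estimate.

The statistic $V(P)$ does not depend on $a$. Indeed, by polarization, it is the only function that is symmetric within each sample, is affine in each observation, and equals $P(x)$ when $X_{il}=x_i$ for all $i,l$.

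Take $a=\mu$ in (\ref{3.2}). We see that $EV(P)=P(\mu)$, and that terms built on different sets of observations are uncorrelated. Let $v_{\pmb r}$ be the mean square of $P^{(\pmb r)}(\mu)$ evaluated at independent centred vectors, those in block $i$ having covariance $\Sigma_i/n_i$. For $\pmb r\neq\pmb0$ the variance of the $\pmb r$th term of (\ref{3.2}) is
\[
\frac{\pmb n^{\pmb r}v_{\pmb r}}{(\pmb n)_{\pmb r}\,\pmb r!}\leq\frac{2^{|\pmb r|}v_{\pmb r}}{\pmb r!}.
\]
Also $\sum_{|\pmb r|=j}v_{\pmb r}/\pmb r!=|P^{(j)}(\mu)|_\Sigma^2/j!$. So, with $L=g'(\mu)(\overline X-\mu)$,
\begin{equation}
\|V(P)-g(\mu)-L\|_2^2\leq\sum_{j=0}^1|P^{(j)}(\mu)-g^{(j)}(\mu)|_\Sigma^2+\sum_{j\geq2}2^j|P^{(j)}(\mu)|_\Sigma^2/j!. \label{3.3}
\end{equation}

We apply this to a Taylor polynomial of $\widetilde g$ of very high degree. The high degree lets us use a crude centre $a$.

\st{Proposition 3.2}{\it Let $Q\succeq16\Sigma$ have size at most $\delta$. Suppose that $m\leq M\leq n_0/2$ and
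\[
\rho^2=(a-\mu)'Q^{-1}(a-\mu)\leq M/8.
\]
Let $\Pi$ be the Taylor polynomial of $\widetilde g$ about $a$ of degree $M$. Then}
\[
|EV(\Pi)-g(\mu)|\leq C\delta^s,\qquad\|V(\Pi)-g(\mu)-L\|_2\leq C(w+\delta^s).
\]

\pf For an entire function $R$ set $\|R\|_\mu^2=\sum_{l\geq0}8^{-l}|R^{(l)}(\mu)|_Q^2/l!$. Let $H_j$ be the term of degree $j$ in the Taylor series of $\widetilde g$ about $a$, and put $b_j^2=|\widetilde g^{(j)}(a)|_Q^2/j!$. Apply the Cauchy--Schwarz inequality in coordinates for which $Q=I$. It gives
\[
|H_j^{(l)}(\mu)|_Q\leq|\widetilde g^{(j)}(a)|_Q\,\rho^{j-l}/(j-l)!\qquad(l\leq j).
\]
Putting $i=j-l$, we obtain
\[
\|H_j\|_\mu^2\leq b_j^2\,8^{-j}\sum_{i=0}^j\binom ji\frac{(8\rho^2)^i}{i!}\leq b_j^2\,4^{-j}e^{8\rho^2}.
\]
Now let $R=\widetilde g-\Pi=\sum_{j>M}H_j$. By (\ref{2.5}) at $x=a$,
\begin{equation}
\|R\|_\mu\leq e^{4\rho^2}\sum_{j>M}2^{-j}b_j\leq e^{M/2}2^{-M}\Big(\sum_{j>m}b_j^2\Big)^{1/2}\leq C\delta^s. \label{3.4}
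\end{equation}

The bias is $-B(\mu)-R(\mu)$, which gives the first bound. For the second, take $P=\Pi$ in (\ref{3.3}). Write $\Pi=g-B-R$ in the terms with $j\leq m$, and $\Pi=\widetilde g-R$ in the rest. Since $2^j|A|_\Sigma^2\leq8^{-j}|A|_Q^2$ for every $j$-linear $A$, the result follows from (\ref{2.5}) at $x=\mu$ and (\ref{3.4}). \done

\subsection{Samples with Unknown Covariances}

We need preliminary estimates that are correct only to within constant factors. Appendix A proves the following.

\st{Lemma 3.3}{\it Let $Z_1,\ldots,Z_\ell$ be a random sample in $R^d$ with mean $\mu$, nonsingular covariance $\Gamma$, and kurtosis at most $\kappa$ in every direction. If $d\leq c\ell$, there are statistics $a$ and $\widehat S\succ0$ such that, with probability at least $1-e^{-c_0\ell}$,
\begin{equation}
\Gamma+(a-\mu)(a-\mu)'\preceq\widehat S\preceq C\Gamma. \label{3.5}
\end{equation}
Here $c_0>0$ depends only on $\kappa$.}

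\medskip
We take the $n_i$ to be even, discarding an observation where necessary. Split each sample into halves, and let $\ell=n_0/2$. The estimate is constructed as follows.
\begin{enumerate}
\item From the second half of sample $i$ form $\ell$ disjoint blocks of $\lfloor n_i/n_0\rfloor$ observations. Let $Z_l\in R^d$ list the $l$th block means of the $k$ samples. Obtain $a$ and $\widehat S$ from Lemma 3.3.
\item By Lemma 2.1 choose $Q\succeq32\widehat S/\ell$ of size at most $h(32\widehat S/\ell)$.
\item Let $V_1$ be the statistic $V(\Pi)$ of Proposition 3.2, computed from the first halves with $M=\lfloor\ell/2\rfloor$. Let $\widehat T_1$ be the nearest point to $V_1$ in $[-\Lambda,\Lambda]$, where $\Lambda=e^{c_0\ell/4}$.
\item Exchange the halves to obtain $\widehat T_2$, and set $\widehat T=(\widehat T_1+\widehat T_2)/2$.
\end{enumerate}
Chang and Kuchibhotla (2026) cross-fit a Taylor expansion of $g$ itself in the same way. The estimate $\widehat T$ depends only on the data, $g$, $s$, $\kappa$ and the norm.

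\st{Theorem 3.4}{\it Suppose that $F\in{\cal F}_\kappa$, $d\leq cn_0$, $h\leq1$, $[g]_s\leq1$, and $\|g^{(j)}(\mu)\|\leq1$ for $0\leq j\leq m$. Then
\begin{align}
|E\widehat T-T(F)|&\leq C(h^s+e^{-cn_0}), \label{3.6}\\
\|\widehat T-T(F)-g'(\mu)(\overline X-\mu)\|_2&\leq C(w+h^s+e^{-cn_0}), \label{3.7}
\end{align}
and $w\leq m\sigma h$.}

\pf A sum of independent variables, each with kurtosis at most $\kappa$, has kurtosis at most $\kappa$, since $\kappa\geq3$. So Lemma 3.3 applies to the $Z_l$. Their covariance satisfies $2\Sigma\preceq\Gamma/\ell\preceq4\Sigma$.

Let $G$ be the event (\ref{3.5}). On $G$ we have $Q\succeq16(2\Sigma)$, the size of $Q$ is at most $Ch$, and $\rho^2\leq\ell/32\leq M/8$. Also $M\geq m$ if $c$ is small enough, as $1\leq d\leq cn_0$. The means of the first halves have covariance $2\Sigma$. So Proposition 3.2 applies to them, conditionally on the second halves. Write $V_1=g(\mu)+L_1+R_1$, where $L_1$ is the linear term for the first halves. On $G$, the conditional mean of $R_1$ is $O(h^s)$ and its conditional root mean square is $O(w+h^s)$. In particular $E(V_1^21_G)\leq C$.

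Truncation moves a number $y$ by at most $y^2/\Lambda$. So
\[
|E\widehat T_1-g(\mu)|\leq Ch^s+C/\Lambda+2\Lambda e^{-c_0\ell}.
\]
Truncation is also a contraction. So, on $G$,
\[
|\widehat T_1-g(\mu)-L_1|\leq|R_1|+\{g(\mu)+L_1\}^2/\Lambda.
\]
By (\ref{1.2}), $EL_1^4\leq C$. Off $G$ the left side is at most $2\Lambda+|L_1|$, and $L_1$ is independent of $G$. Hence
\[
\|\widehat T_1-g(\mu)-L_1\|_2\leq C(w+h^s+\Lambda^{-1}+\Lambda e^{-c_0\ell/2}).
\]
The same bounds hold for $\widehat T_2$, and $(L_1+L_2)/2=g'(\mu)(\overline X-\mu)$. This proves (\ref{3.6}) and (\ref{3.7}). The bound on $w$ is (\ref{3.1}). \done

The linear term has standard deviation at most $\sigma$, so the upper bound in (\ref{1.3}) follows. Suppose that $n_0\to\infty$ and that the right side of (\ref{3.7}) is of smaller order than the standard deviation of the linear term. Then, by (\ref{1.2}) and Lyapunov's theorem, $\widehat T$ is asymptotically normal with the efficient variance ${\rm var}\{g'(\mu)\overline X\}$.

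\section{The Least Possible Risk}

Normal distributions belong to ${\cal F}_\kappa$. When their covariances are known, $\overline X\sim{\cal N}(\mu,\Sigma)$ is sufficient. So the next result gives the lower bound in (\ref{1.3}), and shows that Theorem 3.1 is optimal in the same sense.

\st{Theorem 4.1}{\it Let $Y\sim{\cal N}(\mu,\Sigma)$ with $\Sigma$ known and $h\leq1$. Then
\[
\sup_{g\in{\cal G}_s}\inf_{\widehat T}\sup_\mu\|\widehat T(Y)-g(\mu)\|_2\geq c\left\{\sigma+\frac{h^s}{(\log2d)^{s/2-1}}\right\}.
\]
The logarithm may be omitted if the supremum defining $h$ is attained at a multiple of $\Sigma^{-1}$.}

\medskip
As in Nemirovski (2000) and Koltchinskii and Zhilova (2021), we place smooth bumps at the points of a code. We do so in the Euclidean seminorm that attains $h$. We also use Le Cam's method of two priors. If $g=\theta$ under one prior, $g=-\theta$ under another, and the two marginal laws of $Y$ are within $1/2$ in total variation, then every estimate has maximum risk at least $\theta/2$.

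\st{Lemma 4.2}{\it For $D\geq64$ there are a smooth function $\psi_D$ and probability measures $\pi_D^+,\pi_D^-$ on $R^D$ with the following properties. First, $\psi_D=\pm1$ on the support of $\pi_D^\pm$. Second, the Euclidean operator norm of $\psi_D^{(j)}$ is at most $CD^{-j/2}$ for $0\leq j\leq m+1$. Third, the convolutions $\pi_D^\pm*{\cal N}(0,I)$ are within $\sqrt2e^{-D/32}$ in total variation.}

\pf By the Varshamov--Gilbert bound, $\{\pm1/4\}^D$ contains at least $e^{D/8}$ points, any two of which differ in at least $D/4$ coordinates. Their distances apart are at least $\sqrt D/4$. Form $K\geq e^{D/8}/4$ disjoint pairs $(y_i,y_i^*)$ from them.

Let $L_y$ be the likelihood ratio of ${\cal N}(y,I)$ to ${\cal N}(0,I)$. Under the latter, $EL_y^2=e^{D/16}$ for these points. So, for independent random signs $\epsilon_i$,
\[
E\Big\{K^{-1}\sum_i\epsilon_i(L_{y_i}-L_{y_i^*})\Big\}^2\leq2e^{D/16}/K\leq8e^{-D/16}.
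\]
Fix signs for which this bound holds, and relabel within pairs so that they are all positive. Let $\pi_D^+$ be uniform on the $y_i$, and $\pi_D^-$ uniform on the $y_i^*$. The third property follows from the Cauchy--Schwarz inequality.

Take a fixed smooth $\chi$ with $\chi(0)=1$ and $\chi(t)=0$ for $t\geq1/100$, and set
\[
\psi_D(z)=\sum_i\{\chi(|z-y_i|^2/D)-\chi(|z-y_i^*|^2/D)\}.
\]
The bumps have disjoint supports. This gives the first two properties. \done

\noindent{\bf Proof of Theorem 4.1.}~~Choose $t$ with $\|t\|_*=1$ and $t'\Sigma t=\sigma^2$. The function $g(x)=\frac12\sin(t'x)$ lies in ${\cal G}_s$. The two points $\mu=\pm\Sigma t/(2\sigma)$ give the lower bound $c\sigma$.

Now let $A$ attain the supremum defining $h$. Choose linear coordinates $z$ for $x$ in which the noise is ${\cal N}(0,I)$ and $x'Ax=\sum\lambda_jz_j^2$, with $\lambda_1\geq\cdots\geq\lambda_d\geq0$. Then $\sum\lambda_j=h^2$. Also $\lambda_1\leq\sigma^2$, since $\|x\|\leq\sigma|z|$.

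Let $D$ range over the powers of $2$ with $64\leq D\leq d/2$ and $\lambda_{2D}>0$. Set
\[
z^D=(z_{D+1},\ldots,z_{2D}),\qquad x^D=\lambda_{2D}^{1/2}z^D,\qquad t_D=D\lambda_{2D}.
\]
By monotonicity of the $\lambda_j$,
\begin{equation}
\sum_D|x^D|^2\leq\|x\|^2,\qquad\sum_Dt_D\leq h^2\leq127\sigma^2+2\sum_Dt_D. \label{4.1}
\end{equation}

Consider $g_0(x)=\sum_Dt_D^{s/2}\psi_D(z^D)$. As a function of $x^D$, its $D$th term has $j$th derivative of norm at most $Ct_D^{(s-j)/2}$, for $j\leq m+1$. Comparing the cases $j=m$ and $j=m+1$ shows that the $m$th derivative of this term has H\"older constant at most $C$. For unit vectors $y_1,\ldots,y_j$ and $0\leq j\leq m$ we therefore have
\begin{align*}
|g_0^{(j)}(x)[y_1,\ldots,y_j]|&\leq C\sum_Dt_D^{(s-j)/2}\prod_{i\leq j}|y_i^D|,\\
|\{g_0^{(m)}(x)-g_0^{(m)}(y)\}[y_1,\ldots,y_m]|&\leq C\sum_D|x^D-y^D|^\alpha\prod_{i\leq m}|y_i^D|.
\end{align*}
Use (\ref{4.1}), $h\leq1$, $s\geq2$ and the Cauchy--Schwarz inequality, noting that $\alpha=1$ if $m=1$. The right sides are then at most $C$ and $C\|x-y\|^\alpha$. So $cg_0\in{\cal G}_s$.

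Give the blocks $z^D$ of $\mu$ independent priors, either all $\pi_D^+$ or all $\pi_D^-$, and set the other coordinates to zero. The marginal laws of $Y$ are within $\sum_D\sqrt2e^{-D/32}<1/2$ in total variation. Under the two priors $g_0=\pm\sum t_D^{s/2}$. So the minimax risk is at least
\[
c\Big(\sigma+\sum_Dt_D^{s/2}\Big).
\]

There are at most $\log_2d$ blocks. By (\ref{4.1}) and H\"older's inequality,
\[
h^s\leq C\sigma^s+C(\log2d)^{s/2-1}\sum_Dt_D^{s/2}.
\]
As $\sigma\leq1$, this proves the first statement. If $A$ is a multiple of $\Sigma^{-1}$, the $\lambda_j$ are equal. Then either $d<128$ and $h^2\leq127\sigma^2$, or the largest block has $t_D\geq h^2/4$. This proves the second. \done

The means used in this proof satisfy $\|\mu\|\leq\sigma\sqrt d$. So the bound also holds over the unit ball if $d\sigma^2\leq1$.

\section{Functionals of a Density}

Proposition 3.2 does not restrict $d$. So it extends to infinite dimensions whenever a crude centre is known. We give the result for one sample $X_1,\ldots,X_n$.

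Let $\lambda$ be a known probability measure with $L_2(\lambda)$ separable. Let $v$ be a nonzero bounded linear map from $L_2(\lambda)$ into a Banach space $\mathbb B$, and let $g$ be a function on $\mathbb B$ with $[g]_s\leq1$. For $F$ with density $\varphi=dF/d\lambda$ set $T(F)=g(v\varphi)$. Its influence function is $T_F=\psi-\int\psi\,dF$, where $\psi=v^*g'(v\varphi)\in L_2(\lambda)$. The analogue of $h$ is
\[
h_v=\sup\{\|uv\|_{\rm HS}:\ u:\mathbb B\to\ell_2\mbox{ linear},\ \|u\|\leq1\},
\]
where $\|\cdot\|_{\rm HS}$ is the Hilbert--Schmidt norm.

\st{Theorem 5.1}{\it Suppose that $h_v<\infty$, $b\geq1$ and $n\geq2m$. Set $\delta^2=bh_v^2/n$. There is an estimate $\widehat T$ such that, for every $F$ with $\varphi\leq b$, we have $|E\widehat T-T(F)|\leq C\delta^s$ and}
\[
\Big\|\widehat T-T(F)-n^{-1}\sum_{l=1}^nT_F(X_l)\Big\|_2\leq C\Big\{\sum_{j=2}^m\|g^{(j)}(v\varphi)\|\delta^j+\delta^s\Big\}.
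\]

\pf Let $\phi_1,\phi_2,\ldots$ be an orthonormal basis of $L_2(\lambda)$, and fix $N$. Put
\[
Z_l=\sum_{j\leq N}\phi_j(X_l)\,v\phi_j,\qquad S_N=\sum_{j\leq N}v\phi_j\otimes v\phi_j.
\]
The mean of $Z_l$ is $v\varphi_N$, where $\varphi_N$ is the projection of $\varphi$ on $\phi_1,\ldots,\phi_N$. Since $\varphi\leq b$, we have $E(Z_l\otimes Z_l)\preceq bS_N$.

We claim that some finite dimensional subspace $\mathbb E\subset\mathbb B$ containing $v\phi_1,\ldots,v\phi_N$ has $h(S_N)^2<2h_v^2$, where $h$ is computed in $\mathbb E$. If not, each such $\mathbb E$ carries a symmetric bilinear form $A$ with $0\leq A[x,x]\leq\|x\|^2$ and $\sum_{j\leq N}A[v\phi_j,v\phi_j]\geq2h_v^2$. By Tychonoff's theorem, this net of forms has a pointwise cluster point as $\mathbb E$ increases. That is a form on $\mathbb B$ with the same two properties. It defines a contraction $u$ into Hilbert space with $\sum_{j\leq N}|uv\phi_j|^2\geq2h_v^2$, a contradiction.

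On this $\mathbb E$ choose a positive definite $S\succeq bS_N$ with $h(S)^2\leq2bh_v^2$. By Lemma 2.1 take $Q\succeq32S/n$ of size at most $8\delta$. Apply Proposition 3.2 to the $Z_l$, with $a=0$ and $M=\lfloor n/2\rfloor$. Its conditions hold, because $S$ dominates the uncentred second moment, so that $\rho^2\leq n/32\leq M/8$. We obtain an estimate $V_N$ that does not depend on $F$. By Lemma 2.3, it satisfies the two stated bounds with $v\varphi_N$ in place of $v\varphi$ and with linear term $g'(v\varphi_N)(\overline Z-v\varphi_N)$.

If $L_2(\lambda)$ is finite dimensional, we are done. Otherwise let $N\to\infty$. Then $g^{(j)}(v\varphi_N)\to g^{(j)}(v\varphi)$ for $j\leq m$, and the linear terms converge in $L_2(F^n)$ to $n^{-1}\sum T_F(X_l)$. Taking $F=\lambda$ shows that $V_N$ is bounded in $L_2(\lambda^n)$. Let $\widehat T$ be the weak limit of a subsequence. Since $F^n\leq b^n\lambda^n$, the same subsequence converges weakly to $\widehat T$ in $L_2(F^n)$ for every $F$ considered. Means converge under weak convergence, and norms are lower semicontinuous. So both bounds pass to the limit. \done

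\section{Examples}

We first compute $h$ in symmetric problems. We then turn to $\ell_1$ and $\ell_\infty$ with general covariances. The last example shows the effect of enlarging the covariance.

\st{Example 6.1} Suppose that a compact group of linear isometries of the norm preserves $\Sigma$, and that its only invariant quadratic forms are the multiples of $x'\Sigma^{-1}x$. Averaging over the group shows that the supremum defining $h$ is attained at a multiple of $\Sigma^{-1}$. So (\ref{1.3}) holds without the logarithm. Moreover,
\[
h^2=d\,\min\{\|x\|^2:x'\Sigma^{-1}x=1\}.
\]
By contrast, $\tau^2$ is $d$ times the {\it average} of $\|x\|^2$ over this ellipsoid, and $\sigma^2$ is its {\it maximum}. Table 6.1 gives the values for $\Sigma=I/n$. The groups used are the signed permutations for vectors, and left and right orthogonal multiplication for matrices. \done

\begin{center}
{\bf Table 6.1.}~~The three errors for $\Sigma=I/n$. The last column gives orders of magnitude, for fixed $q$.\\[1ex]
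\begin{tabular}{|l|c|c|c|}\hline
Norm & $n\sigma^2$ & $nh^2$ & $n\tau^2$\\ \hline
$\ell_q$, $1\leq q\leq2$ & $d^{2/q-1}$ & $d$ & $d^{2/q}$\\
$\ell_q$, $2\leq q<\infty$ & $1$ & $d^{2/q}$ & $d^{2/q}$\\
$\ell_\infty$ & $1$ & $1$ & $\log2d$\\
nuclear, $r\times r$ & $r$ & $r^2$ & $r^3$\\
operator, $r\times r$ & $1$ & $r$ & $r$\\ \hline
\end{tabular}
\end{center}

\st{Example 6.2} We use the following form of the little Grothendieck theorem (Pisier, 2012, Section 5). If $v$ maps a Hilbert space into a real $L_\infty$ space and $u$ maps that space into a Hilbert space, then
\begin{equation}
\|uv\|_{\rm HS}^2\leq(\pi/2)\|u\|^2\|v\|^2. \label{6.1}
\end{equation}
Taking adjoints gives the same bound for $L_1$ spaces. Now put $v=\Sigma^{1/2}$, which has norm $\sigma$. We find that $h^2\leq\pi\sigma^2/2$ in both $\ell_1$ and $\ell_\infty$, for all $d$ and $\Sigma$.

So in these norms Theorem 3.1 gives bias $O(\sigma^s)$. For $g\in{\cal G}_s$ and $h\leq1$, the estimate differs from its linear term by $O(\sigma^2)$. Theorem 3.4 gives the same, up to its exponential term. If $\sigma^2=O(n_0^{-1})$ and $s=2p$, the bias is $O(n_0^{-p})$ with a constant that is free of $d$ and $k$. \done

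\st{Example 6.2.1} Take $k$ univariate samples with variances $v_i$, and the $\ell_1$ norm. Then $h^2=\sigma^2=\sum v_i/n_i$, while $\tau^2$ has the order of $\{\sum(v_i/n_i)^{1/2}\}^2$. For equal terms, $\tau^s$ exceeds our bias bound $h^s$ by a factor of order $k^{s/2}$. \done

\st{Example 6.2.2} Let $Y\sim{\cal N}(\mu,I/(dn))$ in $\ell_1$, with $d\geq n$. No estimate of $\mu$ is uniformly consistent, even on the unit ball. To see this, let each $\mu_j$ be $\pm1/d$. The noise is at least as large, so a fixed proportion of the signs must be missed on average.

Yet $h^2=\sigma^2=1/n$. So every $g\in{\cal G}_s$ can be estimated with risk $O(n^{-1/2})$ and bias $O(n^{-s/2})$, however large $d$ is. In particular, the lower bound of Koltchinskii and Zhilova (2021) does not extend to general norms. \done

\st{Example 6.2.3} Let $\Phi$ be any class of functions with $\int\phi^2\,d\lambda\leq1$. Take $\mathbb B=\ell_\infty(\Phi)$ and $v\varphi=(\int\phi\varphi\,d\lambda)_{\phi\in\Phi}$. By (\ref{6.1}), $h_v^2\leq\pi/2$. So Theorem 5.1 gives bias $O(n^{-s/2})$, and an error of $O(n^{-1})$ about the linear term. The class $\Phi$ need not be totally bounded or have an envelope. The same conclusion holds for $\mathbb B=L_1(\lambda)$ with $v$ the inclusion, that is, for smoothness in total variation. \done

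\st{Example 6.3} Take $k=1$, the $\ell_1$ norm and $d\geq2$ a power of $2$. Let $H$ be the symmetric Sylvester--Hadamard matrix, so that $H_{ij}=\pm1$, $H^2=dI$ and $\tr H=0$. Suppose that the data are normal, $\|\mu\|\leq1$, and
\[
\Sigma=(2I+d^{-1/2}H)/(dn),\qquad g(x)=(x'Hx)^2/24.
\]
Then $[g]_4\leq1$ and $\tr(H\Sigma)=\sqrt d/n$.

The second order $S$ estimate of Withers and Nadarajah (2009) is
\[
g(\overline X)-\tr\{g''(\overline X)\widehat\Sigma\}/2,
\]
where $\widehat\Sigma$ is the usual unbiased estimate of $\Sigma$. It is independent of $\overline X$. Put $\Delta_0\psi=\tr(\Sigma\psi'')/2$. As $g$ is a homogeneous quartic, the mean of the estimate is $(I+\Delta_0+\Delta_0^2/2)(I-\Delta_0)g(\mu)$. So its bias is $-\Delta_0^2g/2=-Eg(\xi)$. By Jensen's inequality this has magnitude at least $d/(24n^2)$.

On the other hand, $Q=3I/(dn)$ dominates $\Sigma$ and has size at most $(3/n)^{1/2}$. So our estimates for $s=4$ have bias $O(n^{-2})$, uniformly over the dimensions that Theorems 3.1 and 3.4 allow. \done

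\section*{Appendix A}

Here we prove Lemma 3.3. We use a minimum distance construction in the spirit of Donoho and Liu (1988).

Let $\epsilon=1/(128\kappa)$. For $t\neq0$ and real $b$, the kurtosis bound gives $E(t'Z-b)^4\leq8\kappa\{E(t'Z-b)^2\}^2$. So, by the Paley--Zygmund inequality,
\[
P\{(t'Z-b)^2>E(t'Z-b)^2/2\}\geq4\epsilon. \tag{A.1}
\]
Call a pair $(a,S)$, with $S$ positive definite, {\it compatible} with the sample if for all $t\neq0$ and all real $b$:
\begin{itemize}
\item[(i)] at most $2\epsilon\ell$ of the $Z_l$ satisfy $\{t'(Z_l-a)\}^2>t'St/\epsilon$;
\item[(ii)] at least $3\epsilon\ell$ of the $Z_l$ satisfy $(t'Z_l-b)^2>t'St/2$.
\end{itemize}
Choose a compatible pair if there is one, and $(0,I)$ otherwise. Compatibility is a semialgebraic condition, so the choice can be made measurably. Set $\widehat S=2S/\epsilon$.

The sets $\{z:|t'z-b|>r\}$ form a class of Vapnik--Chervonenkis dimension $O(d)$. So the expected maximum difference between their empirical frequencies and their probabilities is $O((d/\ell)^{1/2})$: see Devroye and Lugosi (2001, Chapters 3 and 4). If $d\leq c\ell$, this is at most $\epsilon/2$. By the bounded differences inequality, the maximum difference is then at most $\epsilon$ with probability at least $1-e^{-\epsilon^2\ell/2}$. We work on this event.

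By Chebyshev's inequality and (A.1), the pair $(\mu,\Gamma)$ is compatible. So the chosen pair $(a,S)$ is compatible. By (i),
\[
P[\{t'(Z-a)\}^2>t'St/\epsilon]\leq3\epsilon.
\]
Comparison with (A.1) gives $t'St/\epsilon\geq E\{t'(Z-a)\}^2/2$. This is the first inequality in (\ref{3.5}). By (ii) with $b=t'\mu$ and Chebyshev's inequality,
\[
2\epsilon\leq P[\{t'(Z-\mu)\}^2>t'St/2]\leq2t'\Gamma t/t'St.
\]
So $\widehat S\preceq2\epsilon^{-2}\Gamma$, which is the second. \done

\section*{References}
\begin{description}
\item Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.
\item Chassagneux, J.-F., Szpruch, L. and Tse, A. (2022). Weak quantitative propagation of chaos via differential calculus on the space of measures. {\it Annals of Applied Probability}, {\bf 32}, 1929--1969.
\item Cook, J. R. and Stefanski, L. A. (1994). Simulation-extrapolation estimation in parametric measurement error models. {\it Journal of the American Statistical Association}, {\bf 89}, 1314--1328.
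\item Devroye, L. and Lugosi, G. (2001). {\it Combinatorial Methods in Density Estimation}. Springer, New York.
\item Donoho, D. L. and Liu, R. C. (1988). The ``automatic'' robustness of minimum distance functionals. {\it Annals of Statistics}, {\bf 16}, 552--586.
\item Hall, P. and Martin, M. A. (1988). On bootstrap resampling and iteration. {\it Biometrika}, {\bf 75}, 661--671.
\item Ibragimov, I. A., Nemirovski, A. S. and Khasminskii, R. Z. (1986). Some problems of nonparametric estimation in Gaussian white noise. {\it Theory of Probability and Its Applications}, {\bf 31}, 391--406.
\item Jourdain, B. and Tse, A. (2021). Central limit theorem over non-linear functionals of empirical measures with applications to the mean-field fluctuation of interacting diffusions. {\it Electronic Journal of Probability}, {\bf 26}.
\item Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.
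\item Koltchinskii, V. and Zhilova, M. (2021). Efficient estimation of smooth functionals in Gaussian shift models. {\it Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, {\bf 57}, 351--386.
\item Nemirovski, A. (2000). Topics in non-parametric statistics. In {\it Lectures on Probability Theory and Statistics, Saint-Flour 1998}, Lecture Notes in Mathematics {\bf 1738}. Springer, Berlin.
\item Pisier, G. (2012). Grothendieck's theorem, past and present. {\it Bulletin of the American Mathematical Society}, {\bf 49}, 237--323.
\item Withers, C. S. and Nadarajah, S. (2009). Analytic bias reduction for $k$-sample functionals. arXiv:0903.2889.
\item Zhou, F., Li, P. and Zhang, C.-H. (2021). High-order statistical functional expansion and its application to some nonsmooth problems. arXiv:2112.15591.
\end{description}

\end{document}
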